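# Shared Training Samples Cap the Gain: Selective Risk of Kernel and Univariate ReLU Ensembles under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Cao and Luo explained the advantage of a probability-averaging ensemble in selective classification through a tail bound whose exponent is the number $M$ of members. We determine how large the advantage is when the members fit binary training labels flipped independently with probability $\eta\in(0,1/2)$. We treat Nadaraya–Watson interpolators whose kernel exponent exceeds the dimension ($\gamma=1$) and the narrowest minimum-norm two-layer ReLU classifiers on the line ($\gamma=2$). The inputs have a density, $M$ is fixed, and the sample size tends to infinity.

The role of $M$ is taken by a *covering number* $\tau$, the fewest training samples that together reach every member. As coverage tends to zero, the selective risk on clean labels tends to $\eta^{2\gamma\tau}/(\eta^{2\gamma\tau}+(1-\eta)^{2\gamma\tau})$. At each fixed coverage in $(0,1)$ it is $\Theta(\eta^{2\gamma\tau})$, and no monotone label-symmetric aggregation rule has a better exponent. A single model, a same-data ensemble and Poisson bagging all have $\tau=1$. If every member uses more than half of the data, the largest possible $\tau$ is exactly $\lfloor\log_2(M+1)\rfloor$.

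## 1 Introduction

A selective classifier abstains on its least confident inputs. Its *coverage* is the fraction of inputs it accepts, and its *selective risk* is its error rate on them. Deep Ensemble [2], which averages the predicted probabilities of $M$ models, is a strong method for this task.

Ding, Cao and Luo [1] gave a reason. They assume that the members agree exactly on some inputs and that their outputs have a bounded joint density on the remaining, ambiguous inputs. Their Lemma 1 shows that the ensemble then reaches confidence $t$ on an ambiguous input with probability $O((1-t)^M)$. Under two further assumptions, the ensemble's selective risk has a strictly smaller limit than a member's as coverage tends to zero. This gap gives their Theorem 1.

These assumptions concern the outputs and leave training out. Members that fit the same data also fit the same wrong labels, and Appendix D.3 of [1] reports that label noise weakens Deep Ensemble on SVHN. We ask how much of the exponent $M$, and of the gap, is available to members that fit noisy labels.

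We answer this for two families of binary classifiers, kernel interpolators and univariate ReLU networks, under uniform label noise and in the large-sample limit with $M$ fixed.

- **The exponent is a covering number** (Theorem 1). It determines the exact risk at vanishing coverage and the order in $\eta$ of the risk at every fixed coverage below one. For same-data ensembles and Poisson bagging, the limiting gap is zero for every $M$.
- **Monotone aggregation cannot raise the exponent** (Theorem 2). This holds at each fixed coverage for all label-symmetric rules. For kernel members, averaging logits can lower it (Proposition 1).
- **Assigning the data differently raises it only logarithmically in $M$** if each member keeps a constant fraction of the data (Theorem 3). We find the exact optimum when that fraction exceeds $1-1/Q$ for a prime power $Q$.

## 2 Problem Formulation

**Data.** Inputs have a density $\rho$ on $\mathbb R^d$, and the clean label is a measurable function $h(x)\in\{\pm1\}$. The training samples $(x_j,y_j)$, $j\le n$, are i.i.d. Each $y_j$ is $h(x_j)$ flipped independently with probability $\eta\in(0,1/2)$. Put
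$$\lambda=\eta/(1-\eta).$$
Errors are measured against $h$. On equally noisy test labels, a selective risk $R$ becomes $\eta+(1-2\eta)R$.

**Designs.** A *design* is the law of a vector $w\in[0,\infty)^M$ with $0<\mathbb Ew_i<\infty$ for all $i$. Sample $j$ receives a copy $w_j$, independently of everything else. Member $i$ uses the sample if $w_{ji}>0$.

A *pattern* is a value that the set $\{i:w_i>0\}$ takes with positive probability. The **covering number** $\tau$ is the least number of patterns whose union is $\{1,\dots,M\}$.

**Members.** Member $i$ outputs a logit $z_i(x)$ and gives label $+1$ the probability $\sigma(z_i(x))$, where $\sigma(z)=1/(1+e^{-z})$. All members come from one of two families.

*Kernel members* ($\gamma=1$). Fix $\beta>d$ and put $\alpha=d/\beta$. Set
$$z_i(x)=\log\frac{S_i^+(x)}{S_i^-(x)},\qquad S_i^k(x)=\sum_{j:\,y_j=k}w_{ji}\|x-x_j\|^{-\beta}.$$
This is the weighted Nadaraya–Watson, or Shepard, interpolator [12, 13]. Random positive weights give different members that fit the same data.

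*ReLU members* ($\gamma=2$). Let $d=1$ and consider networks
$$f(x)=a_0x+b_0+\sum_{l\ge1}a_l\max\{0,s_lx+b_l\}$$
with $y_jf(x_j)\ge1$ on the samples of member $i$. Among those minimizing $\frac12\sum_{l\ge1}(a_l^2+s_l^2)$, the logit $z_i$ is the one with the fewest units. It is unique as a function (Lemma A.1), so these members differ only through their training sets.

The definitions require a member to see both labels, or two label changes along the line for ReLU members. This holds with probability tending to one. Otherwise we set $z_i=0$.

**Ensemble.** The ensemble outputs $\pi_E=\frac1M\sum_i\sigma(z_i)$, with logit $z_E=\sigma^{-1}(\pi_E)$. It predicts $\operatorname{sign}z_E$ with confidence $\sigma(|z_E|)$. Given the training data and weights, let $R_{E,n}(\phi)$ be its error rate on the most confident fraction $\phi$ of test inputs, with ties broken at random. A single member is the case $M=\tau=1$ and is marked by the subscript $*$.

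Constants $c,C>0$, including those hidden in $\asymp$, depend only on the design (including $M$) and the member family (including $d,\beta$). They do not depend on $\rho,h,\eta$ or $\phi$.

## 3 Analysis of the Ensemble

### 3.1 The tail of the confidence

For $o>0$, train the members on two independent homogeneous Poisson processes with i.i.d. weights. One has rate $o$ and label $+1$, and the other has rate $1$ and label $-1$. For ReLU members this means using the local formula (A.1).

Let $Z^o$ be the vector of member logits at the origin, and let $Z_E^o$ be the ensemble logit. Both families are dilation invariant and symmetric in the labels, so $-Z^o$ has the law of $Z^{1/o}$. For $u\ge0$, define
$$P_+(u)=P(Z_E^{1/\lambda}\ge u),\qquad P_-(u)=P(Z_E^{\lambda}\ge u).$$
These are the limiting masses of correct and wrong predictions accepted at logit threshold $u$.

**Lemma 1.** *Let $\mu_n$ be the law of $(h(x)z_i(x))_{i\le M}$ for $x\sim\rho$, given the training data and weights. For every Borel set $B$ with $P(Z^{1/\lambda}\in\partial B)=0$, we have $\mu_n(B)\to P(Z^{1/\lambda}\in B)$ in probability.*

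*The variables $Z_i^o$ and $Z_E^o$ have no atoms. For each $\phi\in(0,1)$, $R_{E,n}(\phi)$ converges in probability to*
$$R_E(\phi)=\frac{P_-(u)}{P_+(u)+P_-(u)},\qquad\text{where }P_+(u)+P_-(u)=\phi.\tag{1}$$

Put $g(u)=e^{\alpha u}$ for kernel members and $g(u)=(1+u)/2$ for ReLU members.

**Lemma 2.** *Uniformly over $o>0$ and $u\ge1$,*
$$P(\min_iZ_i^o\ge u)\asymp\min\{1,o/g(u)\}^{\gamma\tau},\tag{2}$$
$$P(\min_iZ_i^o<u)\le Cg(u)/o.\tag{3}$$
*There is also a constant $C_0\in(0,\infty)$, independent of $o$, such that for each fixed $o$,*
$$P(Z_E^o\ge u)\sim C_0\,(o/g(u))^{\gamma\tau}\qquad(u\to\infty).\tag{4}$$

Thus, for fixed $\eta$ and a high threshold, the ensemble's coverage has the order of a member's coverage raised to the power $\tau$. The power $M$, which appears in Lemma 1 of [1], occurs here exactly when the training sets are disjoint.

### 3.2 The selective risk

**Theorem 1.** *For kernel or ReLU members, every design and every $\eta\in(0,1/2)$, the large-sample selective risk satisfies*
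$$\lim_{\phi\to0^+}R_E(\phi)=\frac{\eta^{2\gamma\tau}}{\eta^{2\gamma\tau}+(1-\eta)^{2\gamma\tau}}.\tag{5}$$
*Moreover, for every $\phi\in(0,1)$,*
$$c\,\eta^{2\gamma\tau}\le R_E(\phi)\le C\Big(\frac{\eta}{1-\phi}\Big)^{2\gamma\tau}.\tag{6}$$

The exponent has a simple explanation. A kernel member is very confident when one sample is much closer than every sample of the other label. For the wrong label, this event is rarer by a factor $\lambda$ because that sample must be flipped. It is rarer by a second factor $\lambda$ because the competing samples are denser. A ReLU member needs a similar coincidence on each side of the input. The average is very confident only if all members are, and the likeliest way for this to happen is to reuse samples across members.

**Corollary 1.** *In the setting of Theorem 1, the following hold for every member.*

1. *If $\tau=1$, then $R_E(\phi)$ and $R_*(\phi)$ have the same positive limit as $\phi\to0^+$, whatever $M$ is.*
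2. *If $\tau\ge2$, then $R_E(\phi)<R_*(\phi)$ whenever $0<\phi<1-C\eta^{1-1/\tau}$.*

Part 1 follows from (5). Part 2 compares the upper bound in (6) with the member's lower bound $c\eta^{2\gamma}$.

By Part 1, the strict inequality between limits in [1, Eq. (A.18)] cannot be extended to these same-data or bagged ensembles. The table gives some examples.

| Design | Data per member | $\tau$ | Limit (5), kernel members, $\eta=0.1$ |
|---|---|---|---|
| Single model | $1$ | $1$ | $1/82$ |
| Same data, random positive weights, any $M$ | $1$ | $1$ | $1/82$ |
| Bagging with independent Poisson(1) weights, any $M$ | $1-1/e$ | $1$ | $1/82$ |
| Each member omits one of $M\ge2$ random folds | $1-1/M$ | $2$ | $1/6562$ |
| Theorem 3 with $Q=2$, $M=7$ | $4/7$ | $3$ | $1/531442$ |
| Disjoint training sets | $1/M$ | $M$ | $1/(1+81^M)$ |

### 3.3 Other aggregation rules

A *monotone label-symmetric rule* is given by a Borel set $U\subset\mathbb R^M$ that is disjoint from $-U$ and closed under increasing coordinates. It predicts $k$ if $k(z_1,\dots,z_M)\in U$, and abstains if neither label qualifies. Thresholded averages of probabilities or logits with nonnegative weights are examples, as are medians and supermajority votes.

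**Theorem 2.** *Fix kernel or ReLU members, a design, $\eta\in(0,1/2)$ and $\phi\in(0,1)$. With probability tending to one as $n\to\infty$, every monotone label-symmetric rule with coverage at least $\phi$ has selective risk at least $c\,\phi^\tau\eta^{2\gamma\tau}$.*

The bound holds for all rules simultaneously, so the rule may be chosen with knowledge of the data, $h$ and $\eta$. Probability averaging attains this exponent by (6). Logit averaging need not.

**Proposition 1.** *For kernel members, let $m$ be the size of the largest pattern. At coverage $\phi\in(0,1)$, logit averaging has large-sample selective risk at least $c_\phi\,\eta^{2M/m}$, where $c_\phi>0$ does not depend on $\eta$.*

For five kernel members that each omit one fold, probability averaging therefore has risk $\Theta(\eta^4)$ at fixed coverage. Logit averaging of the same members has risk $\Omega(\eta^{5/2})$.

### 3.4 The best design

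Disjoint training sets maximize $\tau$ but leave each member little data. The next theorem gives the optimum when members must keep most of it.

**Theorem 3.** *If $P(w_i>0)\ge q$ for all $i$, where $q\in(0,1)$, then $\tau\le1+\log M/\log\frac1{1-q}$. If $Q$ is a prime power, the largest covering number among designs with $P(w_i>0)>1-1/Q$ for all $i$ is*
$$\tau_{\max}=\big\lfloor\log_Q\big(1+(Q-1)M\big)\big\rfloor.$$
*For kernel or ReLU members, the smallest limit (5) among these designs is therefore $\lambda^{2\gamma\tau_{\max}}/(1+\lambda^{2\gamma\tau_{\max}})$.*

Take $Q=2$, so that each member uses more than half of the data. Every such design has limiting risk at least
$$\tfrac12(M+1)^{-2\gamma\log_2(1/\lambda)}.$$
The optimal design matches this up to a factor depending only on $\eta$ and $\gamma$. The best possible decay is thus polynomial in $M$.

These designs also have $m>M/2$. For kernel members, logit averaging stays below exponent $4$, while probability averaging reaches $2\lfloor\log_2(M+1)\rfloor$.

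## 4 Related Work

**Selective classification.** The closest work is [1], from which we take the vanishing-coverage limit and the observation that a confident average requires confident members. The risk–coverage framework is developed in [4], and [5] studies what separates practical selective classifiers from ideal ones. Hellman [3] analyzed nearest-neighbor rules with rejection. In our setting, accepting only when $k$ neighbors agree has limiting risk $\lambda^k/(1+\lambda^k)$. Equation (5) says that the ensemble's most confident predictions are worth exactly $2\gamma\tau$ independent labels.

**Ensembles.** Bagging [8] and cross-validation ensembles [9] are classical. Hall and Samworth [10] study the full-coverage error of bagged nearest neighbors. Monotonicity in the ensemble size is studied in [6], and [7] compares generalized means by likelihood. We know of no earlier result giving the selective risk of trained ensembles in terms of how their data overlap.

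**Interpolation of noisy labels.** Tempered overfitting [11] has been proved for single kernel interpolators [13] and univariate ReLU networks [14, 15]. These results concern prediction without abstention. Our local analysis is related to the exponential-spacing argument of [13] and to the spikes created by close samples in [15]. Lemma A.1 is not claimed as new: it follows the slope-variation argument of [16], and [17] describes minimum-norm univariate classifiers in detail.

**Tools.** Joint tails of heavy-tailed sums are known to depend on how many large terms are needed; see [18] for linear maps of regularly varying vectors. Lemma A.2 is the Poisson version we need. The combinatorics of Theorem 3 is the greedy covering argument [19] and the standard finite-field example for set cover [20, Chapter 13]. What is new is that the covering number determines the selective risk.

## 5 Limitations

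We let $n\to\infty$ first and give no finite-sample rates. The constants in (6) depend on the design, so adding members may lower the risk at positive coverage even when $\tau$ is unchanged. The limit (5) has no such constant. Theorem 2 does not cover nonmonotone scores, such as the variance across members. We prove nothing for deeper networks, multivariate networks or more than two classes.

## A Proofs

### A.1 Proof of Lemma 1

We first describe the ReLU members.

**Lemma A.1.** *If the sorted training labels change at least twice, the ReLU member $f$ is unique. Fix a label $k$, and suppose $\ell<x<r$ are the nearest samples of label $-k$ on either side of $x$. If $(\ell,r)$ contains no sample of label $k$, then $kf(x)\le-1$. Otherwise, with $\ell'$ and $r'$ the first and last such samples,*
$$kf(x)=-1+2\min\Big\{\frac{x-\ell}{\ell'-\ell},\ \frac{r-x}{r-r'}\Big\}.\tag{A.1}$$

*Proof.* Let the labels change across gaps of widths $\delta_1,\dots,\delta_N$. On gap $j$, a feasible network has average slope of magnitude at least $2/\delta_j$, and the signs alternate. Writing TV for total variation, we get
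$$\tfrac12\sum_{l\ge1}(a_l^2+s_l^2)\ge\sum_{l\ge1}|a_ls_l|\ge\mathrm{TV}(f')\ge\sum_{j<N}\Big(\frac2{\delta_j}+\frac2{\delta_{j+1}}\Big).$$
Equality forces $f$ to be, on each gap, the line joining the two labeled endpoints. A kink is needed between consecutive gaps, so there are at least $N-1$ units. With exactly $N-1$ units, each kink must be the intersection of two consecutive lines.

That intersection lies within the intervening run of equal labels. The resulting function is feasible and attains the bound with $|a_l|=|s_l|$. It has the stated form. □

**Step 1. The local limit.** For $\rho$-almost every $x$, we have $\rho(x)>0$, and $x$ is a Lebesgue point of $\rho\mathbf 1_{h=k}$ for both labels $k$. Fix such an $x$. Map each sample to $(n\rho(x))^{1/d}(x_j-x)$ and multiply its label by $h(x)$. The transformed sample has logits $h(x)z_i(x)$ at the origin.

On a ball of fixed radius $r$, the intensities of the two labels converge in $L^1$ to $1-\eta$ and $\eta$. Each sample falls in the ball with probability $O(1/n)$. By Poisson approximation, the marked sample in the ball converges in total variation to the corresponding Poisson process. For two distinct test points, the original balls are eventually disjoint, so the two limits are independent.

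A ReLU logit is determined by the ball once the member has both labels on both sides of the origin inside it. The limiting probability of this event tends to one as $r\to\infty$.

For kernel members, $P(\|x_1-x\|\le s)\le C_xs^d$ for all $s>0$. Summing over dyadic shells, samples outside the ball contribute $O(r^{d-\beta})$ in expectation to each rescaled sum $S_i^k$, uniformly in $n$. The same bound holds for the Poisson sums, which are finite and positive almost surely.

Thus, in both families, $(h(x)z_i(x))_i$ converges in law to $Z^{1/\lambda}$, with independent limits at distinct test points. Integrating over one and two test points gives
$$\mathbb E\mu_n(B)\to P(Z^{1/\lambda}\in B),\qquad\mathbb E\mu_n(B)^2\to P(Z^{1/\lambda}\in B)^2.$$
Chebyshev's inequality proves the first claim.

**Step 2. There are no atoms.** It suffices to treat $\pi_E$, since a member is the case $M=1$.

For kernel members, discard samples with $w=0$ and condition on everything except the distance of the nearest sample. That distance has a continuous conditional law, and $\pi_E$ is strictly monotone in it. The same argument applies to the mean logit.

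For ReLU members, stationarity shows that $P(\pi_E(0)=t)$ is the expected length of $\{x\in[0,1]:\pi_E(x)=t\}$. By (A.1), $[0,1]$ splits into finitely many intervals on which each $z_i$ is the line through two oppositely labeled samples. The complex poles of $\sigma(z_i(x))$ have real part equal to the midpoint of that pair.

Almost surely, distinct pairs have distinct midpoints, while equal pairs give equal terms. The poles therefore cannot cancel in the average. So $\pi_E$ is analytic and nonconstant on each interval, and its level sets have length zero.

**Step 3. The risk converges.** By Step 2, $P_++P_-$ decreases continuously from $1$ to $0$, so a threshold $u$ as in (1) exists. At this threshold, Step 1 shows that coverage converges in probability to $\phi$ and the mass of accepted errors to $P_-(u)$. The mass of accepted errors is a 1-Lipschitz function of coverage. Hence $\phi R_{E,n}(\phi)\to P_-(u)$ in probability. □

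### A.2 Proof of Lemma 2 for Kernel Members

Let $S$ and $S'$ be independent copies of the vector $\sum_jw_j\|x_j\|^{-\beta}$, summed over a Poisson process of rate one. By dilation, we may write
$$Z_i^o=\log\big(o^{1/\alpha}S_i/S_i'\big).\tag{A.2}$$

The nonzero summands of $S$ form a Poisson process whose intensity $\nu$ satisfies $\nu(rB)=r^{-\alpha}\nu(B)$. Using the maximum norm, $\nu(\|v\|>\epsilon)$ is finite because $\mathbb E\|w\|^\alpha<\infty$. Also $\int_{\|v\|\le\epsilon}\|v\|\,d\nu<\infty$ because $\alpha<1$. The vector $\theta^{1/\alpha}S$ is the sum of a Poisson process of intensity $\theta\nu$.

**Lemma A.2.** *Let $\psi$ be continuous and positively homogeneous of degree one on $[0,\infty)^M$. Suppose $a\min_iv_i\le\psi(v)\le b\min_iv_i$ for some $a,b>0$. Then $\theta^{-\tau}P(\psi(\theta^{1/\alpha}S)\ge1)$ has a limit in $(0,\infty)$ as $\theta\to0^+$.*

*Proof.* Fix $0<\epsilon<1/(b\tau)$. Write $\theta^{1/\alpha}S=V+W$, where $V$ is the sum of the $N$ summands of norm greater than $\epsilon$. Then $W$ is independent of $(N,V)$ and $\mathbb E\|W\|=O(\theta)$. The count $N$ is Poisson with mean proportional to $\theta$, so $P(N>\tau)=O(\theta^{\tau+1})$.

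Suppose $N<\tau$. By the definition of $\tau$, some coordinate $V_i$ is zero, and the event requires $W_i\ge1/b$. Take $\theta<1$ and $s=\epsilon^{-1}\log(1/\theta)$. Convexity gives $e^{sv}-1\le v/(\epsilon\theta)$ for $0\le v\le\epsilon$. Hence
$$\mathbb Ee^{sW_i}=\exp\Big(\theta\int_{\|v\|\le\epsilon}(e^{sv_i}-1)\,d\nu\Big)=O(1).$$
Markov's inequality gives $P(W_i\ge1/b)=O(\theta^{1/(b\epsilon)})=o(\theta^\tau)$.

It remains to treat $N=\tau$, whose probability is asymptotic to a positive multiple of $\theta^\tau$. Given this event, the law of $V$ does not depend on $\theta$. By homogeneity of $\nu$, the norms of its summands are i.i.d. Pareto variables, independent of their directions.

Given the directions and the ratios of the norms, $\psi(V)$ is proportional to the smallest norm, which has a continuous and unbounded law. The coefficient is positive when the supports cover all members, and this has positive probability. Therefore
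$$P(\psi(V)=1\mid N=\tau)=0,\qquad P(\psi(V)>1\mid N=\tau)>0.$$
Since $W\to0$ in probability, $P(\psi(V+W)\ge1\mid N=\tau)$ converges to the second quantity. □

**Step 1. Averaging over $S'$.** Given $S'$, Lemma A.2 applies to
$$\psi_1(v)=\min_i\frac{v_i}{S_i'},\qquad\psi_2(v)=\Big(\frac1M\sum_i\frac{S_i'}{v_i}\Big)^{-1},$$
where $\psi_2(v)=0$ if a coordinate vanishes. Put $F_l(\theta)=P(\psi_l(\theta^{1/\alpha}S)\ge1)$.

Lemma A.2 with $\psi=\min$ gives $P(\theta^{1/\alpha}\min_iS_i\ge1)\le C\theta^\tau$ for all $\theta>0$. Both $\psi_l(v)$ are at most $M\min_iv_i/\min_iS_i'$, so
$$\theta^{-\tau}P\big(\psi_l(\theta^{1/\alpha}S)\ge1\mid S'\big)\le C(\min_iS_i')^{-\alpha\tau}.$$

The right side is integrable. Indeed, choose $\epsilon$ with $P(w_i\ge\epsilon)>0$, and let $D$ be the distance to the nearest sample with such a weight. Then $S_i'\ge\epsilon D^{-\beta}$, and $D$ has all positive moments. Dominated convergence gives
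$$F_l(\theta)\sim C_l\theta^\tau\quad(\theta\to0^+),\qquad0<C_l<\infty.\tag{A.3}$$

**Step 2. Proof of (2) and (3).** By (A.2), $P(\min_iZ_i^o\ge u)=F_1(o/g(u))$. Since $F_1$ is nondecreasing and at most one, (A.3) gives (2).

The event $Z_i^o<u$ says that $(g(u)/o)^{1/\alpha}S_i'/S_i>1$. The same estimate for a single member, with $S$ and $S'$ exchanged, bounds its probability by $Cg(u)/o$. A union bound gives (3).

**Step 3. Proof of (4).** Let $Y=\frac1M\sum_ie^{-Z_i^o}$. Then $P(Y\le y)=F_2(oy^\alpha)$. Since each $e^{-Z_i^o}\le MY$,
$$\frac Y{1+MY}\le1-\pi_E\le Y.$$
Put $s=\sigma(-u)$. For large $u$,
$$\{Y\le s\}\subset\{Z_E^o\ge u\}\subset\{Y\le s/(1-Ms)\}.$$
As $s^\alpha\sim1/g(u)$, (A.3) gives (4) with $C_0=C_2$. □

### A.3 Proof of Lemma 2 for ReLU Members

For any logits and any $u\ge\log(2M)$,
$$\{\min_iz_i\ge u\}\subset\{z_E\ge u\}\subset\{\min_iz_i\ge u-\log(2M)\}.\tag{A.4}$$
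The first inclusion is immediate. For the second, $z_E\ge u$ implies $\sigma(-z_i)\le Me^{-u}\le1/2$. Hence $z_i\ge0$ and $e^{-z_i}\le2\sigma(-z_i)\le2Me^{-u}$.

**Step 1. Reduction to a half-line.** Write $g=g(u)\ge1$ and $\theta=o/g$. Let $D_i$ be the position of member $i$'s first sample of label $-1$ to the right of the origin. It is exponential with rate $q_i=P(w_i>0)$.

Call member $i$ *served* if it has a sample of label $+1$ in the window $[D_i-D_i/g,D_i)$. By (A.1), $Z_i^o\ge u$ exactly when member $i$ is served and the mirror condition holds on the left. The two half-lines are independent, so
$$P(\min_iZ_i^o\ge u)=H^2,\qquad H=P(\text{all members are served}).$$
Member $i$ is unserved with probability $\mathbb Ee^{-\theta q_iD_i}=1/(1+\theta)$. A union bound over members and sides gives (3).

**Step 2. Proof of (2).** Serving every member requires at least $\tau$ positive samples in the union of the windows. Given the negative samples, their number is Poisson with mean at most $\theta\sum_iD_i$. Thus
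$$P(\text{all are served}\mid\text{negative samples})\le\Big(\theta\sum_iD_i\Big)^\tau,\tag{A.5}$$
and $H\le C\min\{1,\theta\}^\tau$.

For the lower bound, choose distinct patterns $A_1,\dots,A_\tau$ that cover all members. With a positive probability independent of $o$ and $g$, the first $\tau$ negative samples on the right have these patterns and lie at positions $t_1,\dots,t_\tau>1$. Each $D_i$ then equals some $t_l$ with $i\in A_l$.

All members are served if, for each $l$, the window $[t_l-t_l/g,t_l)$ contains a positive sample of pattern $A_l$. Distinct patterns form independent Poisson processes, so these events are conditionally independent. Each has probability at least $1-e^{-c\theta}$. Hence $H\ge c\min\{1,\theta\}^\tau$, which proves (2).

**Step 3. Proof of (4).** Fix the negative samples. For large $g$, any two windows are equal or disjoint. The counts of positive samples of each pattern in each distinct window are then independent Poisson variables. Their means are fixed multiples of $\theta$.

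Whether all members are served depends only on which counts vanish. For large $g$, the conditional probability in (A.5) is therefore a fixed entire function of $\theta$. By (A.5), it vanishes to order at least $\tau$ at zero. Its quotient by $\theta^\tau$ thus has a limit as $g\to\infty$, independent of $o$.

Dominated convergence, using (A.5), shows that $H/\theta^\tau$ converges to a finite limit independent of $o$. Step 2 makes this limit positive. Finally, $g(u-\log(2M))\sim g(u)$, so (A.4) gives (4). □

### A.4 Proof of Theorem 1

Put $p=\gamma\tau$, and let $u$ be a threshold for coverage $\phi$ as in (1).

**Step 1. The limit.** By (2), $P_+$ is positive at every finite threshold. Hence $u\to\infty$ as $\phi\to0^+$. By (4),
$$P_-(u)/P_+(u)\to\lambda^p/\lambda^{-p}=\lambda^{2p}.$$
Substituting in (1) proves (5).

**Step 2. The lower bound.** Let $L=1+\log(2M)$. For $u\ge L$ we have $g(u-\log(2M))\asymp g(u)$. So (2) and (A.4) give
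$$P_+(u)\asymp\min\Big\{1,\frac1{\lambda g(u)}\Big\}^p,\qquad P_-(u)\asymp\Big(\frac\lambda{g(u)}\Big)^p.\tag{A.6}$$
In this range $P_-(u)/P_+(u)\ge c\lambda^{2p}$. For $u<L$, the same inequality follows from $P_-(u)\ge P_-(L)\ge c\lambda^p$. Consequently,
$$R_E(\phi)\ge\tfrac12\min\{1,P_-(u)/P_+(u)\}\ge c\lambda^{2p}.$$

**Step 3. The upper bound.** By (3), there is $C'\ge1$ with $P_+(t)\ge1-C'\lambda g(t)$ for all $t\ge1$.

Suppose first that $C'\lambda g(L)<1-\phi$. Then $P_+(L)>\phi\ge P_+(u)$, so $u>L$. Also $1-\phi\le C'\lambda g(u)$, which implies
$$\min\Big\{1,\frac1{\lambda g(u)}\Big\}\ge\frac{1-\phi}{C'\lambda g(u)}.$$
By (A.6), $R_E(\phi)\le P_-(u)/P_+(u)\le C\lambda^{2p}(1-\phi)^{-p}$.

Otherwise, $\lambda/(1-\phi)\ge1/(C'g(L))$, and $R_E(\phi)\le1\le C(\lambda/(1-\phi))^{2p}$. Since $\eta\le\lambda\le2\eta$, both bounds in (6) follow. □

### A.5 Proof of Theorem 2

Applying (2) to each member gives $P(\max_iZ_i^{1/\lambda}\ge u)\le C(\lambda g(u))^{-\gamma}$. Choose $u$ with $g(u)=C'\lambda^{-1}\phi^{-1/\gamma}$, where $C'$ is large enough that $u\ge1$ and this probability is at most $\phi/4$. By (2),
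$$P(\min_iZ_i^\lambda\ge u)\ge c\,\phi^\tau\lambda^{2\gamma\tau}.$$
Lemma 1 now shows that, with probability tending to one,
$$\mu_n\{z:\max_iz_i\ge u\}<\phi/2,\qquad\mu_n\big((-\infty,-u]^M\big)\ge\tfrac c2\phi^\tau\lambda^{2\gamma\tau}.\tag{A.7}$$
This event does not depend on the rule.

Assume (A.7), and take a rule $U$ with coverage $\mu_n(U)+\mu_n(-U)\ge\phi$. Its selective risk is at least its mass of accepted errors, which is $\mu_n(-U)$. If that mass is at least $\phi/2$, the claim holds.

Otherwise $\mu_n(U)>\phi/2$, so $U$ contains a vector with all coordinates below $u$. Monotonicity gives $[u,\infty)^M\subset U$. The second inequality in (A.7) then bounds $\mu_n(-U)$ as required. □

### A.6 Proof of Proposition 1

The proof of Lemma 1 also applies to the mean logit. By (A.2), its limit at rate ratio $o$ is $\alpha^{-1}\log o+\xi$, where $\xi=\frac1M\sum_i\log(S_i/S_i')$.

**Step 1. The tail of $\xi$.** Split the summands of $S$ into two independent Poisson processes of intensity $\nu/2$. For $r\ge1$, homogeneity shows that, with probability at least $cr^{-\alpha}$, the first contains a summand with $m$ coordinates at least $r$.

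Independently, with probability at least $1/2$ for a large constant $C'>1$, the second sum has all coordinates at least $1/C'$ and $S'$ has all coordinates at most $C'$. On both events, $\xi\ge(m/M)\log r-2\log C'$. Therefore
$$P(\xi\ge t)\ge ce^{-\alpha tM/m}\qquad(t\ge0).\tag{A.8}$$

**Step 2. The risk.** Put $b=\alpha^{-1}\log(1/\lambda)$. At a threshold $u$ with coverage $\phi$, the correct and wrong masses are $P(\xi\ge u-b)$ and $P(\xi\ge u+b)$. If the wrong mass is at least $\phi/2$, the claim holds.

Otherwise, choose $t_\phi\ge0$ with $P(\xi\ge t_\phi)<\phi/2$. The correct mass exceeds $\phi/2$, so $u<b+t_\phi$. By (A.8), the wrong mass is at least $P(\xi\ge2b+t_\phi)\ge c_\phi\lambda^{2M/m}$. □

### A.7 Proof of Theorem 3

**Step 1. Upper bounds.** Repeatedly choose a pattern that covers the most members not yet covered. Let $M_l$ be the number left after $l$ choices, so $M_0=M$ and $M_{\tau-1}\ge1$.

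If each member uses a sample with probability at least $q$, averaging over patterns gives $M_{l+1}\le(1-q)M_l$. Hence $1\le M(1-q)^{\tau-1}$, which is the first claim.

If each probability exceeds $1-1/Q$, then $M_{l+1}<M_l/Q$ whenever $M_l>0$. By integrality, $M_l\ge QM_{l+1}+1$. It follows that
$$M\ge1+Q+\dots+Q^{\tau-1},$$
so $\tau\le\tau_{\max}$.

**Step 2. Construction.** Put $t=\tau_{\max}$. Since $M\ge(Q^t-1)/(Q-1)$, we can assign nonzero vectors $a_i\in\mathbb F_Q^t$ to the members so that every one-dimensional subspace is represented.

For each training sample, draw a uniform nonzero $v\in\mathbb F_Q^t$ and set $w_i=\mathbf 1\{\langle a_i,v\rangle\ne0\}$. Then
$$P(w_i>0)=\frac{Q^t-Q^{t-1}}{Q^t-1}>1-\frac1Q.$$
Any $t-1$ vectors are orthogonal to a common nonzero vector, so their patterns all omit some member. Thus $\tau\ge t$. The statement about risk follows from (5), which decreases in $\tau$. □
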